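\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Gh}{\widehat G}
\newcommand{\Th}{\widehat T}
\newcommand{\kh}{\widehat k}
\newcommand{\Jo}{J_{\rm opt}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\title{The bias of closed-loop pseudo-linear regression as a certificate of LQG performance under white excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, B. Vau and H. Bourl\`es showed that the closed-loop output error algorithm (CLOE), which is a pseudo-linear regression, is biased differently from prediction error methods (PEM). We ask what this bias implies for a controller designed on the model. We consider a single-input single-output loop with a white reference, the normalized LQG cost, and a controller whose order does not exceed that of the model. The stationary models are assumed minimal and subject to a regularity condition, which is automatic if the controller has no pole outside the unit circle. At a fixed point of alternating CLOE identification and LQG design, we prove that the designed cost is a lower bound on the cost of every controller applied to the true plant, whatever the order of the plant and the size of the bias. The difference between the achieved and designed costs therefore bounds the loss with respect to the unknown optimal controller. Such fixed points exist under an explicit smallness condition on a Hankel singular value. An example shows that the lower bound fails for PEM.
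\end{abstract}

\section{Introduction}

A model of reduced order is usually identified in closed loop in order to redesign the controller, and the two steps are then repeated. The classical analysis of these schemes \cite{schrama,gevers,zang} rests on a triangle inequality: if the identification makes the achieved and designed loops close, their costs are close. This inequality does not involve the best cost attainable on the true plant. Moreover, under undermodelling the convergence points of such iterations need not minimize the achieved cost \cite{hgg}. Bounds on the loss due to certainty equivalence are available \cite{mania}, but they assume a model of the right order with a small error, and their constants depend on the true system.

The closed-loop output error algorithm (CLOE) of Landau and Karimi \cite{lk} is a pseudo-linear regression (PLR). Vau and Bourl\`es \cite{vb18} showed that its bias differs from that of prediction error methods (PEM). They described this bias by means of an equivalent prediction error, and compared the two methods in the Vinnicombe gap on an example. They have since specified that the variance of this signal is exactly minimized only when the system is in the model set, and approximately when the bias is small \cite{vb26a,vb26b}. In all these works the bias is regarded as an error of approximation. The question studied here is whether it also carries information on the performance that can be attained on the plant.

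We show that it does, for single-input single-output plants and the normalized LQG cost, when the reference is white and the order of the controller is at most that of the model. Suppose that a minimal model $\Gh$ is a stationary point of CLOE for the plant $G$ under the controller $K$, regular in the sense of section 3, and that $K$ is optimal for $\Gh$. Then
\[
\underbrace{J(\Gh,K)}_{\text{designed}}\ \le\ \underbrace{\inf_{K'}J(G,K')}_{\text{best attainable}}\ \le\ \underbrace{J(G,K)}_{\text{achieved}}\ =\ J(\Gh,K)+\Delta ,
\]
where $K'$ ranges over the stabilizing controllers of all orders, and $\Delta$ is a weighted variance of the deterministic part of the equivalent prediction error. Both ends of this bracket can be evaluated from the running loop. No bound on the order of the plant or on the unmodelled dynamics is needed. This is proved in section 3, together with a version for a controller that is not optimal for the model. In section 4 we prove that these fixed points exist under an explicit smallness condition, and we bound their Vinnicombe gap and their residual $\Delta$. Section 5 shows that the first inequality fails for PEM, even when PEM minimizes $\Delta$ itself. As in \cite{vb18}, the analysis concerns stationary points; the convergence of the parameter adaptation algorithm is not studied.

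Several ingredients are known. Open-loop PLR with a white input obeys interpolation conditions \cite{regalia}, of which our Lemma \ref{l1} is the closed-loop form. For a known plant, it is classical to bound an optimal cost from below by keeping finitely many constraints \cite{dahleh}; related rational approximations of Riccati equations are studied in \cite{lin,massoudi}. The closest work to section 4 is that of Breiten, Beattie and Gugercin \cite{bbg}. For a known continuous-time plant, they propose an iteration that seeks a reduced model interpolating the plant at the mirror images of the model's own closed-loop poles. We know of no earlier proof that such a model exists, nor of an a priori bound on its error. Theorem \ref{t3} gives both in our setting.

\section{Closed-loop cost and stationary points of CLOE}

We write $z=q^{-1}$ for the backward shift. All Fourier coefficients are real, and $H^2$, $H^\infty$ are the scalar or matrix Hardy spaces of the unit disc. We denote by $|\cdot|$ the Frobenius norm, by $\int$ the mean over the unit circle, and by $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ the product and norm of $L^2$. The space of polynomials of degree at most $m$ is $\cP_m$. A polynomial is stable if it has no zero in $|z|\le1$. Four standard facts, (F1)--(F4), are stated in the Appendix.

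For a column $x=(x_1,x_2)^T$ and a row $k=(k_1,k_2)$, put $x^\perp=(x_2,-x_1)$ and $k^\perp=(k_2,-k_1)^T$. Then
\begin{equation}\label{alg}
x^\perp x=0,\qquad x^\perp k^\perp=kx,\qquad xk+k^\perp x^\perp=(kx)I .
\end{equation}

A \emph{plant} is a ratio $G=N/M$, where $x=(N,M)^T$ is holomorphic near the closed disc and does not vanish on it, $|x|=1$ on the circle, and $N(0)=0<M(0)$. Every rational system with at least one delay, stable or not, has such a normalized coprime factorization. The stabilizing controllers $K=k_1/k_2$ correspond to the rows $k\in H^\infty$ such that $kx=1$. The closed loop and its cost are
\[
T(G,K)=\frac1{1+GK}\begin{pmatrix}G\\1\end{pmatrix}\begin{pmatrix}K&1\end{pmatrix}=xk,\qquad J(G,K)=\|T(G,K)\|^2=\|k\|^2 .
\]
Up to the additive constant $1$, this is the normalized LQG cost: the sum of the variances of the plant output and of the control, under independent unit white input and measurement noises. We set
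\[
\Jo(G)=\inf_KJ(G,K),\qquad \cE(G,K)=J(G,K)-\Jo(G),\qquad b(G)=\sup_{kx=1}\|k\|_\infty^{-1}.
\]
Thus $\cE$ is the excess cost, $b(G)\in(0,1]$ is the optimal stability margin \cite{vinnicombe}, and $\Jo(G)\le b(G)^{-2}$. By \eqref{alg}, the closure in $H^2$ of the set of closed loops is
\[
\cT(G)=\{xk:\ k\in H^2,\ kx=1\}=T(G,K)+\{xYx^\perp:\ Y\in H^2\},
\]
which is the Youla parameterization. Since $Y\mapsto xYx^\perp$ is an isometry,
\begin{equation}\label{excess}
\cE(G,K)^{1/2}=\max_{Y\in H^2,\ \|Y\|=1}\langle T(G,K),xYx^\perp\rangle .
\end{equation}

A \emph{model of order} $n\ge1$ is a ratio $\Gh=B/A$ of coprime polynomials with $A(0)=1$, $B(0)=0$ and $\max(\deg A,\deg B)=n$. Let $L>0$ and the stable polynomial $D\in\cP_n$, $D(0)=1$, be defined by $|A|^2+|B|^2=L|D|^2$ on the circle. Put
\[
\xi=\frac{(B,A)^T}{\sqrt L\,D},\qquad \psi=\xi^\perp x=\frac{AN-BM}{\sqrt L\,D},\qquad \kappa=|\psi| .
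\]
The column $\xi$ is the normalized factorization of $\Gh$, and $\kappa$ is the chordal distance between $G$ and $\Gh$. The Vinnicombe gap $\delta_\nu(G,\Gh)$ equals $\|\kappa\|_\infty$ when $\xi^*x$ has no zero on the circle and winding number zero \cite{vinnicombe}.

The identification experiment is
\begin{equation}\label{exp}
y=Gu+v,\qquad Su=-Ry+r,\qquad R,S\in\cP_n,\quad S(0)=1 .
\end{equation}
Here $r$ is a unit white noise, and $v$ is a stationary noise uncorrelated with $r$. The controller $K=R/S$ stabilizes the plant, in the sense that $NR+MS$ has no zero in the closed disc. For a model such that $P=AS+BR$ is stable, CLOE uses $\widehat y=(B/P)r$, $\widehat u=(A/P)r$, the error $\varepsilon=y-\widehat y$ and the regressor
\[
\phi(t)=[-\widehat y(t),\dots,-\widehat y(t-n+1),\ \widehat u(t),\dots,\widehat u(t-n+1)]^T .
\]
The model is \emph{stationary} if $\mathbf E[\varepsilon(t+1)\phi(t)]=0$.

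Write $T=T(G,K)$, $\Th=T(\Gh,K)$, $S_{yp}=1/(1+GK)$ and $\Omega=|R|^2+|S|^2$. A direct computation gives
\begin{equation}\label{eta}
\varepsilon=S\eta\,r+S_{yp}v,\qquad T-\Th=\eta\begin{pmatrix}S\\-R\end{pmatrix}\begin{pmatrix}R&S\end{pmatrix},\qquad \eta=\frac{AN-BM}{P\,(NR+MS)} .
\end{equation}
We call $\eta$ the misfit, and define the residual
\[
\Delta=\|T-\Th\|^2=\int\Omega^2|\eta|^2 .
\]
The deterministic part of the equivalent prediction error of \cite{vb18} is $P\eta\,r$. Hence $\Delta$ is its variance after weighting by the known gain $\Omega/|P|$.

\section{Performance bounds given by a CLOE model}

\subsection{Interpolation conditions}

Let $P^\#=z^{2n}P(1/z)$ and $\Theta=zP^\#/P$. The zeros of $P^\#$ are the mirror images of those of $P$ with respect to the unit circle. Consider the condition
\begin{equation}\label{int}
AN-BM\in\Theta H^2 ,
\end{equation}
which says that the model interpolates the plant at the zeros of $zP^\#$.

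\begin{lemma}\label{l1}
In the experiment \eqref{exp}, a model of order $n$ with $P$ stable is stationary if it satisfies \eqref{int}. The converse holds when $S$ and $P^\#$ are coprime, and in particular when $S$ has no zero in $|z|<1$.
\end{lemma}

\begin{proof}
The noise $v$ is uncorrelated with $\phi$. By (F3), the transfer functions from $r(t+1)$ to the entries of $\phi(t)$ span $z\cP_{2n-1}/P$. Stationarity thus means that $S\eta$ is orthogonal to this space. Since $\eta(0)=0$, this is equivalent by (F1) to $S\eta\in\Theta H^2$. Finally, $P(NR+MS)$ is invertible in $H^\infty$, and $S(0)\ne0$.
\end{proof}

A stationary model that satisfies \eqref{int} is called \emph{regular}. When the controller is stable, or has its unstable poles on the circle, every stationary model is regular.

The next lemma shows that the finitely many conditions \eqref{int} restrict what any controller can achieve on the plant. It does not assume that $K$ stabilizes $G$.

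\begin{lemma}\label{l2}
Let $\Gh$ be a model of order $n$, let $R,S\in\cP_n$ with $S(0)=1$ and $P$ stable, and assume \eqref{int}. Then every $X\in\cT(G)$ satisfies
\begin{equation}\label{low}
\|X\|^2\ge J(\Gh,K)-b(\Gh)^{-4}\,\cE(\Gh,K).
\end{equation}
If $K$ is optimal for $\Gh$, then $\langle X-\Th,\Th\rangle=0$ for every $X\in\cT(G)$.
\end{lemma}

\begin{proof}
Write $X=xk$ with $kx=1$, and choose a row $l\in H^\infty$ such that $l\xi=1$. By \eqref{alg}, $x=\xi(lx)+l^\perp\psi$. The row $k'=(lx)k+\psi(kl^\perp)l$ belongs to $H^2$ and satisfies
\[
k'\xi=kx=1,\qquad xk-\xi k'=\psi\,\big(l^\perp k-(kl^\perp)\xi l\big).
\]
By \eqref{int}, $\psi\in\Theta H^\infty$. Therefore $X$ is congruent modulo $\Theta H^2$ to an element of $\cT(\Gh)$:
\[
X\equiv\Th+\xi Y\xi^\perp\pmod{\Theta H^2}.
\]
Let $\Pi$ be the orthogonal projection of $H^2$ with kernel $\Theta H^2$, applied entrywise. The congruence is preserved if $Y$ is replaced by $\Pi Y$, so we take $Y=\Pi Y$. The entries of $\Th=(B,A)^T(R,S)/P$ lie in $\cP_{2n}/P$, hence $\Pi\Th=\Th$ by (F1). With $Z=\Pi(\xi Y\xi^\perp)$ we obtain
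\[
\Pi X=\Th+Z,\qquad \langle X-\Th,\Th\rangle=\langle Z,\Th\rangle=\langle\xi Y\xi^\perp,\Th\rangle .
\]
By \eqref{excess}, the last product is at most $\cE(\Gh,K)^{1/2}\|Y\|$ in absolute value. This proves the second assertion.

Next, $Y=l(\xi Y\xi^\perp)l^\perp\equiv lZl^\perp$. Thus $Y=\Pi(lZl^\perp)$ and $\|Y\|\le\|l\|_\infty^2\|Z\|$. It follows that
\[
\|X\|^2\ge\|\Th+Z\|^2\ge\|\Th\|^2-2\|l\|_\infty^2\cE(\Gh,K)^{1/2}\|Z\|+\|Z\|^2\ge\|\Th\|^2-\|l\|_\infty^4\cE(\Gh,K).
\]
Optimizing over $l$ gives \eqref{low}.
\end{proof}

\subsection{Bounds on the excess cost}

The first theorem applies after a single identification.

\begin{theorem}\label{t1}
Let $\Gh$ be a regular stationary model of order $n$ for the experiment \eqref{exp}. Then
\[
J(G,K)=J(\Gh,K)+\Delta,\qquad \cE(G,K)\le\Delta+b(\Gh)^{-4}\,\cE(\Gh,K).
\]
\end{theorem}

\begin{proof}
By \eqref{eta} and \eqref{int}, the entries of $T-\Th$ lie in $\Theta H^2$. They are orthogonal to those of $\Th$ by (F1), which gives the equality. The inequality follows from it and from \eqref{low}.
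\end{proof}

The bound involves only the model and the running loop. Indeed, the entries of $T$ are the transfer functions from $r$ to $Ry$, $Sy$, $Ru$, $Su$. So $J(G,K)$ is the increase of the total variance of these four signals when $r$ is switched on, and $\Delta$ is obtained by subtracting $J(\Gh,K)$.

We call $(\Gh,K)$ an \emph{equilibrium} if $\Gh$ is a regular stationary model of order $n$ for the experiment \eqref{exp}, and $K$ is optimal for $\Gh$. It is then a fixed point of alternating identification and design.

\begin{theorem}\label{t2}
Let $(\Gh,K)$ be an equilibrium. Every controller $K'$ that stabilizes $G$, of any order, satisfies
\begin{equation}\label{pyth}
J(G,K')=\Jo(\Gh)+\|T(G,K')-\Th\|^2 .
\end{equation}
Consequently
\begin{equation}\label{bracket}
\Jo(\Gh)+\int\kappa^2\ \le\ \Jo(G)\ \le\ J(G,K)=\Jo(\Gh)+\Delta .
\end{equation}
Moreover, if $\beta=1/|T|$ is the stability margin of the true loop at each frequency,
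\begin{equation}\label{freq}
\cE(G,K)\le\int(1-\beta^2)^2\,\Omega^2|\eta|^2\le\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Identity \eqref{pyth} is the orthogonality of Lemma \ref{l2}. Write $\Th=\xi\kh$; since $\kh\xi=1$, one has $|\kh|\ge1$ on the circle. For $X\in\cT(G)$ one has $x^\perp X=0$, so that
\[
|X-\Th|\ge|x^\perp\Th|=\kappa\,|\kh|\ge\kappa .
\]
This gives \eqref{bracket}.

By Lemma \ref{l2}, $\langle X,\Th\rangle$ is constant on $\cT(G)$, so $\Th$ is orthogonal to every $xYx^\perp$. Hence $T=xk$ may be replaced by $T-\Th$ in \eqref{excess}. By \eqref{eta}, $T-\Th$ is a scalar function times $k^\perp k$. On the circle, $x$ and $(x^\perp)^*$ form an orthonormal basis and $kx=x^\perp k^\perp=1$. Therefore
\[
|k(x^\perp)^*|^2=|x^*k^\perp|^2=|k|^2-1 .
\]
As $|k^\perp k|=|k|^2=\beta^{-2}$, the component of $T-\Th$ along the unit matrix $xx^\perp$ has modulus $(1-\beta^2)\Omega|\eta|$. The Cauchy--Schwarz inequality gives \eqref{freq}.
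\end{proof}

The bias of CLOE thus has a definite direction. At an equilibrium, a model that differs from the plant has a strictly smaller optimal cost. The residual is the exact sum of this underestimation and of the excess cost:
\[
\Delta=\big(\Jo(G)-\Jo(\Gh)\big)+\cE(G,K).
\]

\subsection{Regressor filtering and other weights}

In the simulations of \cite{vb18}, a white signal $r_u$ is added to the plant input, which corresponds to $r=Sr_u$. Take the regressor filter $1/Q_f=1/S$ in the scheme of \cite[section 4]{vb18}, that is, build the regressor from $(B/P)r_u$ and $(A/P)r_u$. The proof of Lemma \ref{l1} then gives the condition $S^2\eta\in\Theta H^2$. The regular models are the same, and Theorems \ref{t1} and \ref{t2} hold for them. This filter requires no knowledge of the plant. We make no claim for this excitation without the filter.

One may also put arbitrary positive constant weights on the four entries of $T$ in the definition of the norm. Since $\Pi$ acts entrywise, the proof of \eqref{pyth} is unchanged when $K$ is optimal for the weighted cost of the model. The designed cost is then still a lower bound.

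\section{Existence of equilibria}

\subsection{A model that interpolates at its own closed-loop poles}

At an equilibrium, the interpolation points depend on the model through the LQG design. We first recall the classical form of this design. Put $D^\#=z^nD(1/z)$, and similarly $A^\#$, $B^\#$. Let
\[
\vartheta=\frac{D^\#}{D},\qquad h=\vartheta\,(\xi^\perp)^*=\frac{(A^\#,-B^\#)^T}{\sqrt L\,D}.
\]
Both belong to $H^\infty$ and have norm $1$ on the circle.

\begin{lemma}\label{l3}
The optimal controller of a model of order $n$ is $K=R/S$, with $R,S\in\cP_n$, $S(0)=1$ and $P=D^2$. The row $\kh=\sqrt L\,(R,S)/D$ is characterized among the left inverses of $\xi$ in $H^2$ by
\[
\kh=\xi^*+\gamma\,\xi^\perp,\qquad \gamma\perp H^2 ,
\]
and $\Jo(\Gh)=1+\|\gamma\|^2$.
\end{lemma}

\begin{proof}
Every left inverse has the form $\xi^*+\gamma\xi^\perp$ with $\gamma\in L^2$. It has minimal norm if and only if it is orthogonal to $H^2\xi^\perp$, that is, $\gamma\perp H^2$. In that case $\vartheta\kh^*=\vartheta\xi+\bar\gamma h\in H^2$, so $\kh\perp z\vartheta H^2$. By (F1), the entries of $\kh$ lie in $\cP_n/D$. The relation $\kh\xi=1$ reads $AS+BR=D^2$.
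\end{proof}

For the optimal controller, \eqref{int} therefore reads $\psi\in z\vartheta^2H^2$. Write $x=\sum_{j\ge0}x^{(j)}z^j$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $x$. With $b=b(G)$, define
\[
\tau_j=\Big(\sum_{i\ge j}|x^{(i)}|^2\Big)^{1/2},\qquad s_n=\sum_{j\ge1}\min\Big(\frac{\sigma_{n+1}}b,\ \tau_j\Big).
\]
Since $x$ is holomorphic near the closed disc, $\tau_j\le C_0\rho^j$ for some $C_0$ and some $\rho\in(0,1)$. If $0<\sigma_{n+1}\le bC_0$, comparison with an integral gives
\[
s_n\le\frac{\sigma_{n+1}}{b\log(1/\rho)}\Big(1+\log\frac{bC_0}{\sigma_{n+1}}\Big).
\]
In particular $s_n\to0$ as $n\to\infty$.

\begin{theorem}\label{t3}
Let $n\ge1$, and let $G$ be a plant of order greater than $n$, possibly infinite. There is a model $\Gh$ of order $n$, with optimal controller $K$, such that:
\begin{enumerate}
\item Condition \eqref{int} holds, $\Jo(\Gh)\le\Jo(G)$, and $\|\kappa\|\le\sigma_{n+1}/b$.
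\item If $s_n\le b/3$, then $K$ stabilizes $G$, the pair $(\Gh,K)$ is an equilibrium, and
\[
\delta_\nu(G,\Gh)\le s_n,\qquad \cE(G,K)\le\Delta\le\tfrac92\,\Jo(G)^2s_n^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We approximate by a rational function the Lagrange multiplier of the constraint $x^\perp w=0$, and read the model off the result. Step 2 follows the usual argument of $H^2$ rational approximation \cite{baratchart}, in a norm adapted to the plant.

\medskip\noindent\emph{Step 1: the approximation problem.}
Let $\Pi_0$ be the orthogonal projection of $L^2$ onto $zH^2$. Let $W$ be the multiplication by $x^\perp$, from columns in $zH^2$ to scalars in $zH^2$. Its adjoint is $W^*g=\Pi_0((x^\perp)^*g)$. Fix $k\in H^\infty$ with $kx=1$. Multiplication by $k^\perp$ is a right inverse of $W$, so
\begin{equation}\label{left}
g=\Pi_0\big((k^\perp)^*W^*g\big),\qquad \|k\|_\infty^{-1}\|g\|\le\|W^*g\|\le\|g\| .
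\end{equation}
Put $\zeta(g)=(0,1)^T+W^*g$. By \eqref{left}, $g=\Pi_0((k^\perp)^*\zeta(g))$. The range of $W^*$ is closed, and $\ker W=x\,zH^2$ by \eqref{alg}. For $x^\circ=x/M(0)$, the column $x^\circ-(0,1)^T$ lies in $zH^2$ and is orthogonal to this kernel. Hence $x^\circ=\zeta(g^\circ)$, with $g^\circ=\Pi_0((k^\perp)^*x^\circ)$.

Let $\cG_m$ be the set of ratios $C/D$ with $C,D\in\cP_m$, $C(0)=0$, $D(0)=1$ and $D$ stable. We consider
\[
d=\min_{g\in\cG_n}\|\zeta(g)-x^\circ\|=\min_{g\in\cG_n}\|W^*(g-g^\circ)\| .
\]

\medskip\noindent\emph{Step 2: the minimizer interpolates.}
A minimizing sequence is bounded in $H^2$ by \eqref{left}. Its denominators have bounded coefficients, being stable, and so do its numerators. A subsequence converges weakly to a ratio whose denominator has no zero in the open disc. Zeros on the circle cancel, since the limit is in $H^2$. By weak lower semicontinuity the minimum is attained, say at $g=C/D$. By (F2),
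\[
\zeta:=\zeta(g)=(B,A)^T/D,\qquad A,B\in\cP_n,\quad A(0)=1,\quad B(0)=0 .
\]
The derivative of the squared criterion in a direction $\delta g$ is $2\langle x^\perp\zeta,\delta g\rangle$.

If $g$ belonged to $\cG_{n-1}$, the directions $\pm z/(1-az)$, $-1<a<1$, would all be admissible. This would force $x^\perp\zeta=0$, that is $G=B/A$, which is excluded. So $g\notin\cG_{n-1}$: the polynomials $C,D$ are coprime and one of them has degree $n$. By (F3), the variations $(D\,\delta C-C\,\delta D)/D^2$ fill $z\cP_{2n-1}/D^2$. Since $x^\perp\zeta$ vanishes at $0$, (F1) gives, with $\vartheta=D^\#/D$,
\begin{equation}\label{double}
x^\perp\zeta\in z\vartheta^2H^2 .
\end{equation}

\medskip\noindent\emph{Step 3: $B/A$ has order $n$ and spectral factor $D$.}
As $g\perp z\vartheta H^2$, we have
\begin{equation}\label{orth}
\langle w,\zeta\rangle=\langle x^\perp w,g\rangle=0\quad\text{for every column $w\in zH^2$ with $x^\perp w\in z\vartheta H^2$.}
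\end{equation}
The choices $w=z^j\zeta$, $j\ge1$, show that $|\zeta|^2$ is a constant $L\ge1$ on the circle. Equivalently,
\begin{equation}\label{spec}
A^\#A+B^\#B=L\,D^\#D .
\end{equation}
In particular $A$ and $B$ have no common zero on the circle.

Let $\iota$ be the real Blaschke product of their common zeros in the open disc, with multiplicities. It divides $\vartheta$ by \eqref{spec}, and $\iota(0)\neq0$. By \eqref{double}, the column $w=\zeta-\iota(0)\zeta/\iota$ is allowed in \eqref{orth}. This gives $L(1-\iota(0)^2)=0$, so $\iota$ is constant.

The greatest common divisor of $A$ and $B$ is therefore stable, and it divides $D$ by \eqref{spec}. Cancel it to obtain $\zeta=(B_1,A_1)^T/D_1$, and let $m=\max(\deg A_1,\deg B_1)$. The identity $|A_1|^2+|B_1|^2=L|D_1|^2$ gives $\deg D_1\le m$. By (F2), $g=\Pi_0((k^\perp)^*\zeta)\in\cG_m$, whence $m=n$.

Thus $\Gh=B/A$ is a model of order $n$, and $\xi=\zeta/\sqrt L$. By Lemma \ref{l3}, \eqref{double} is condition \eqref{int} for its optimal controller. Lemma \ref{l2} gives $\Jo(\Gh)\le\Jo(G)$.

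\medskip\noindent\emph{Step 4: the quadratic error.}
Let $c=\xi^*x$. The choices $w=z^jx$, $j\ge1$, in \eqref{orth} show that $c\in H^\infty$. The choice $w=x^\circ-\zeta$ gives $\langle x^\circ,\zeta\rangle=L$. Hence $c(0)=M(0)\sqrt L$ and $d^2=M(0)^{-2}-L$. As $|c|^2+\kappa^2=1$ on the circle,
\begin{equation}\label{delta}
\|c-c(0)\|^2+\|\kappa\|^2=1-c(0)^2=d_0^2,\qquad\text{where } d_0=M(0)\,d .
\end{equation}
Let $x'$ be the column given by (F4). By (F2), $g'=\Pi_0((k^\perp)^*x')/M(0)$ belongs to $\cG_n$, and
\[
d\le\|g'-g^\circ\|\le\|k\|_\infty\,\sigma_{n+1}/M(0).
\]
The number $d$ does not depend on $k$, so $d_0\le\sigma_{n+1}/b$. This completes part 1. Since $L\ge1$, we also have $d_0^2\le1-M(0)^2=\tau_1^2$, and therefore $d_0\le s_n$.

\medskip\noindent\emph{Step 5: uniform bounds.}
Let $F=\psi/\vartheta=h^*x$. It belongs to $z\vartheta H^2$, and $|F|=\kappa$ on the circle. The rows $\xi^*$ and $h^*$ have norm $1$ on the circle and no Fourier coefficient of positive index. So the coefficients of index at least $j$ of $c=\xi^*x$ and of $F=h^*x$ depend only on those of $x$ of index at least $j$, and have $\ell^2$ norm at most $\tau_j$. For $j\ge1$ this norm is also at most $d_0$, by \eqref{delta}.

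Take $\kh$ and $\gamma$ from Lemma \ref{l3}. Since $\vartheta\gamma=\kh h\in H^\infty$, we have $\gamma F\in zH^2$. Since $\gamma\perp H^2$, the $j$th coefficient of $\gamma F$ is at most $\|\gamma\|\min(d_0,\tau_j)$ in modulus. Summing over $j\ge1$ gives, on the closed disc,
\begin{equation}\label{unif}
|c-c(0)|\le s_n,\qquad |F|\le s_n,\qquad |\gamma F|\le\|\gamma\|\,s_n .
\end{equation}

Now assume $s_n\le b/3$. Then $c(0)=(1-d_0^2)^{1/2}\ge2\sqrt2/3$. By part 1, $1+\|\gamma\|^2\le\Jo(G)\le b^{-2}$, so $1+\|\gamma\|\le\sqrt2/b$. The function
\[
f=\kh x=\sqrt L\,(NR+MS)/D=c+\vartheta\,\gamma F
\]
therefore satisfies $|f|\ge c(0)-(1+\|\gamma\|)s_n\ge\sqrt2/3$ on the closed disc. So $K$ stabilizes $G$, and $(\Gh,K)$ is an equilibrium by Lemma \ref{l1}. The function $c$ has no zero in the closed disc either, whence $\delta_\nu(G,\Gh)=\|F\|_\infty\le s_n$.

Finally, \eqref{eta} gives $|T-\Th|=|\kh|^2\kappa/|f|=(1+|\gamma|^2)|F|/|f|$. By \eqref{unif},
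\[
\Delta^{1/2}\le\frac3{\sqrt2}\big(\|F\|+\|\gamma\|\,\|\gamma F\|_\infty\big)\le\frac3{\sqrt2}\,\Jo(\Gh)\,s_n\le\frac3{\sqrt2}\,\Jo(G)\,s_n .
\]
Theorem \ref{t2} gives $\cE(G,K)\le\Delta$.
\end{proof}

Part 2 needs some hypothesis, since a plant need not be stabilizable by a controller of order $n$.

\subsection{Local convergence of the iteration}

When the undermodelling is small, the alternation of identification and design converges locally to an equilibrium. We denote by $\theta$ the vector of the coefficients of a model.

\begin{proposition}
Let $\theta_0$ be a model of order $n$, with factorization $\xi_0$, whose optimal controller has $S$ and $P^\#$ coprime. There is a closed ball $\mathcal U$ centred at $\theta_0$ such that the following holds for every plant with $\alpha=\|x-\xi_0\|_\infty$ small enough. For each $\theta\in\mathcal U$, the optimal controller of $\theta$ stabilizes the plant, and the experiment \eqref{exp} with this controller has exactly one stationary model $\Psi(\theta)$ in $\mathcal U$. The map $\Psi$ is a contraction of $\mathcal U$ with ratio $O(\alpha)$, and its fixed point gives an equilibrium.
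\end{proposition}

\begin{proof}
The spectral factor $D$ depends smoothly on $\theta$. So does $(R,S)$, which minimizes the positive definite form $\|(R,S)/D\|^2$ under the linear constraint $AS+BR=D^2$, of full rank by (F3). The vector $\mathbf E[\varepsilon(t+1)\phi(t)]$, computed for the model $\theta'$ and the controller designed on $\theta$, is then a smooth function of $(\theta',\theta,x)$ near $(\theta_0,\theta_0,\xi_0)$, for the uniform norm on $x$. It vanishes at $(\theta_0,\theta,\xi_0)$ for every $\theta$.

At the base point, a variation of $\theta'$ gives $\delta\eta=-(A\,\delta B-B\,\delta A)/P^2$. If it lies in the kernel of the Jacobian, the proof of Lemma \ref{l1} shows that $zP^\#$, of degree $2n+1$, divides $A\,\delta B-B\,\delta A\in\cP_{2n}$. By (F3), the variation is zero. The implicit function theorem thus gives a smooth, locally unique solution $\theta'=\Psi(\theta,x)$, with $\Psi(\theta,\xi_0)=\theta_0$. Hence $\Psi-\theta_0$ and $\partial\Psi/\partial\theta$ are $O(\alpha)$, uniformly on a small ball. Stability and the coprimeness conditions are open, so the fixed point is regular.
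\end{proof}

\section{An example, and comparison with PEM}

Take $n=1$ and
\[
\Gh=\frac{0.6\,z}{1-0.8\,z},\qquad R=\frac3{16},\qquad S=1-\frac5{16}z .
\]
Then $L=8/5$, $D=1-z/2$, $P=D^2$ and $\gamma=-\frac34\bar z/\bar D$. By Lemma \ref{l3}, $K$ is optimal for $\Gh$ and $\Jo(\Gh)=7/4$. For every polynomial $\eta$ with $\eta(0)=0$, the plant
\[
G_\eta=\frac{B+SP\eta}{A-RP\eta}
\]
is stabilized by $K$ and has misfit $\eta$. The pair $(\Gh,K)$ is an equilibrium for $G_\eta$ exactly when $z(z-\frac12)^2$ divides $\eta$. No controller has a cost below $7/4$ on any of these plants.

A case that can be checked by hand is $G=(z+4z^2)/3$. Here $S+RG=1-z/4+z^2/4$ is stable, and $AG-B=-\frac{16}{15}z(z-\frac12)^2$, so $(\Gh,K)$ is again an equilibrium. Direct integration gives
\[
\Delta=\frac{421}{288},\qquad J(G,K)=\frac{925}{288}=\frac74+\Delta\approx3.212 .
\]
Lemma \ref{l3} with $n=2$ gives $\Jo(G)\approx2.886$, which lies in the bracket although the model is a crude one.

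We now replace CLOE by the minimization of $\int\mu|\eta|^2$. The weight $\mu=|S|^2$ gives the closed-loop output error PEM. The weight $\mu=\Omega^2$ gives the minimization of $\Delta$, which is the criterion suggested by the triangle inequality.

\begin{proposition}
For each of these two weights there is a polynomial $\eta_1$, with $\eta_1(0)=0$, such that the following holds for $G=G_{\alpha\eta_1}$ and all small $\alpha>0$. The above model $\Gh$ is the unique global minimizer of the criterion among the first-order models stabilized by $K$, and yet
\[
\Jo(G)\le J(G,K)=\Jo(\Gh)-\alpha+O(\alpha^2)<\Jo(\Gh).
\]
\end{proposition}

\begin{proof}
We regard $\mu$ and $\Omega$ as rational functions, by $\bar z=1/z$. Neither vanishes on the circle or at $z=2$. By \eqref{eta},
\[
J(G_\eta,K)=\tfrac74+2\langle\eta,p\rangle+\int\Omega^2|\eta|^2,\qquad p=\frac{\Omega\,(B\bar S-A\bar R)}P=\frac{3\,\Omega\,(z-\frac12)}{4D^2}.
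\]
The criterion is stationary at $\Gh$ when $\langle\eta,\mu z^j/D^4\rangle=0$ for $j=1,2$. Suppose that these two conditions implied $\langle\eta,p\rangle=0$ for all polynomials $\eta$ vanishing at $0$. Then $p-\mu C/D^4$ would be orthogonal to $zH^2$ for some $C\in z\cP_1$, and would have no pole in $|z|>1$. But $p$ has a double pole at $z=2$, whereas $\mu C/D^4$ is either zero or has a pole of order at least $3$ there. Hence some $\eta_1$ satisfies both conditions and $\langle\eta_1,p\rangle=-1/2$. This gives the expansion of the cost.

It remains to prove global minimality. Let $\widehat\theta$ be the parameter of $\Gh$. A model $\theta$ has misfit $\alpha\eta_1+\eta_\theta$, where $S\eta_\theta=B/P-B_\theta/P_\theta$. The coefficients of $z$ and $z^2$ in $B_\theta/P_\theta$ determine $\theta$ uniquely and smoothly when they are close to those of $B/P$. So $\|\eta_\theta\|\ge c_1\min(1,|\theta-\widehat\theta|)$ for some $c_1>0$. Near $\widehat\theta$, stationarity gives $\langle\mu\eta_1,\eta_\theta\rangle=O(|\theta-\widehat\theta|^2)$. Away from $\widehat\theta$ we use the Cauchy--Schwarz inequality. Altogether, $|\langle\mu\eta_1,\eta_\theta\rangle|\le c_2\int\mu|\eta_\theta|^2$ for every admissible $\theta$. The criterion at $\theta$ thus exceeds its value at $\widehat\theta$ by at least $(1-2c_2\alpha)\int\mu|\eta_\theta|^2$.
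\end{proof}

\section{Conclusion}

With a white reference and a controller of order at most $n$, the closed loop of a regular CLOE model of order $n$ is an orthogonal projection of the true closed loop. When the controller is also LQG-optimal for the model, the designed and achieved costs enclose the best cost attainable on the plant. This provides a stopping rule for iterative identification and control that needs no description of the model uncertainty, and Theorem \ref{t1} extends the rule to the intermediate iterations. Equilibria exist as soon as $s_n\le b/3$. The enclosure fails for the two PEM criteria of section 5, so the discrepancy between PLR and PEM brought out in \cite{vb18} has a use in control design. Multivariable plants, finite records and the global convergence of the iteration are not treated here.

\appendix
\section*{Appendix}

Let $P\in\cP_m$ be stable, $P^\#=z^mP(1/z)$ and $\Theta=zP^\#/P$.

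\medskip\noindent(F1) The space $\Theta H^2$ consists of the functions of $H^2$ divisible by $zP^\#$. Its orthogonal complement in $H^2$ is $\cP_m/P=\mathbb R\oplus z\cP_{m-1}/P$. Indeed, $\langle\Theta f,C/P\rangle=\int z^{m+1}f\bar C/P=0$ for $C\in\cP_m$, and the codimension of $\Theta H^2$ is $m+1$.

\medskip\noindent(F2) If $f\in\cP_m/P$ and $a\in H^\infty$, then $\Pi_0(\bar af)\in z\cP_{m-1}/P$. This follows from (F1), since $a\Theta H^2\subset\Theta H^2\subset zH^2$.

\medskip\noindent(F3) (Sylvester.) If $A,B$ are coprime and $\max(\deg A,\deg B)=n$, then $(U,V)\mapsto AU+BV$ is a bijection from $\cP_{n-1}\times\cP_{n-1}$ onto $\cP_{2n-1}$.

\medskip\noindent(F4) The Hankel singular values of $x$ are the singular values of the block matrix $(x^{(i+j-1)})_{i,j\ge1}$. By the matrix form of the Adamjan--Arov--Krein theorem \cite{peller}, there is a stable rational column $x'$ of McMillan degree at most $n$ such that the Hankel matrix of $x-x'$ has operator norm $\sigma_{n+1}$. The entries of $x'$ lie in $\cP_n/D'$ for one stable $D'\in\cP_n$. Choosing $x'(0)=x(0)$ and considering the first column of the Hankel matrix, one gets $\|x-x'\|\le\sigma_{n+1}$.

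\end{document}
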